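\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, paralist, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\myO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\myqed}{\hfill $\blacktriangle$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Asymptotically Perfect Codes for Channels with\\ Sparse Error Patterns and a Long Guard Space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A channel with sparse error patterns may corrupt any symbols, provided that at least $d$ correct symbols separate any two errors.
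We show that the sphere-packing bound for such channels is attained as $d \to \infty$, up to $o(1)$ bits per window of $d+1$ symbols.
For bit flips, the zero-error capacity is $1 - \frac{1}{d}\big(\log_2 \frac{d}{\ln d} + o(1)\big)$, and it is reached to this accuracy by linear convolutional codes.
The Gilbert--Varshamov argument gives twice this redundancy, and the Wyner--Ash codes stay a constant number of bits per window away.
The bound is also attained, in the same sense, for symbol errors over any fixed finite field, for any fixed finite list of binary error events (in particular, for the classic bursty channel with fixed burst length), and, by nonlinear codes, for binary deletions.
If the fraction of flipped bits is further limited to $\rho \le \frac{1}{d+1}$, the optimal rate is within $\myO(1/d)$ of the sphere-packing bound uniformly in $\rho$, and within $o(1/d)$ when $\rho d \to 1$.
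\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} sources of errors in storage and transmission need time to build up, so that every error is followed by a stretch of correct symbols, called the guard space.
Coding for such noise is one of the original problems of the theory of convolutional codes \cite{wyner+ash, gallager, forney}.
In the simplest model, the channel flips bits and any two flips are separated by at least $d$ correct bits.
The noise is then a $(d,\infty)$ runlength-limited sequence, and every window of $W = d+1$ bits contains at most one error.

Kova\v{c}evi\'c and Vukobratovi\'c \cite[Section III-B]{kov+vuk} derived the sphere-packing bound for this channel, for every fraction of errors, from the asymptotics of runlength-limited sequences.
They left open whether the arguments behind the other classical bounds carry over, and with it the question of how far the optimal rate lies from their bound.
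When the number of errors is not restricted, the optimal rate is the zero-error capacity of the channel.
For finite-state additive noise in general, Saberi, Farokhi, and Nair \cite{saberi1} proved that the sphere-packing bound equals the zero-error capacity \emph{with feedback} whenever the latter is positive.
Their lower bound without feedback, of Gilbert--Varshamov type, has twice the redundancy (see also \cite{saberi2} for sliding-window channels).
The best construction known to us for large $d$ is that of Wyner and Ash \cite{wyner+ash} from 1963, which asymptotically exceeds the sphere-packing redundancy by at least $0.47$ bits per window.

The main result of this paper is that the gap can be closed as $d \to \infty$, and not only for single flips.
If each error is one of $\kappa$ given binary patterns, and errors start at least $W$ positions apart, then the zero-error capacity is
\begin{equation}
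\label{eq:main}
  1 - \frac{1}{W} \left( \log \frac{\kappa W}{\ln W} + o(1) \right) , \qquad W \to \infty ,
\end{equation}
which is also the expansion of the sphere-packing bound.
We call codes with this rate \emph{asymptotically perfect}: they lose a vanishing number of bits per window.
The codes are linear, although the columns of their parity-check matrices are drawn from nonlinear codes.

The construction is presented in Section~\ref{sec:symbol} for symbol errors over a finite field.
In Section~\ref{sec:events} it is extended to arbitrary binary error events, which proves \eqref{eq:main}.
In Section~\ref{sec:fraction} we return to the question from \cite{kov+vuk} about a given fraction of errors, and show that
\begin{inparaenum}
\item[1)] the sphere-packing bound is always within $\myO(1/d)$ of the optimal rate,
\item[2)] the Gilbert--Varshamov bound is off by a factor of two in the redundancy when the fraction is of order $1/d$, and
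\item[3)] the Elias argument does carry over.
\end{inparaenum}
In Section~\ref{sec:deletions} we prove that \eqref{eq:main}, with $\kappa = 1$, holds for sparse deletions as well.
The capacity formulas are asymptotic in $d$; we do not determine the exact capacity for a fixed $d \ge 4$.

\subsection*{Notation}

We write $\log$ and $\ln$ for the binary and the natural logarithm, $H(\cdot)$ for the binary entropy function, and $a_n \sim b_n$ for $a_n/b_n \to 1$.
A set of integers is \emph{$W$-separated} if any two of its elements differ by at least $W$.
Intervals of coordinates, such as $(a,b]$, consist of integers, and $\bs{u}_i$ is the unit vector with a $1$ in coordinate $i$.
A vector \emph{vanishes left of} $i$ if its coordinates with index less than $i$ are zero.
A code is zero-error if no two of its codewords can produce the same output.
The zero-error capacity is $\limsup_{n} \frac{1}{n} \log M(n)$, where $M(n)$ is the largest size of such a code of length $n$.

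\section{Sparse Symbol Errors}
\label{sec:symbol}

Let $q$ be a prime power.
Consider the channel that adds to its input $\bs{x} \in \F_q^n$ an arbitrary vector with $W$-separated support, and denote its zero-error capacity by $C_q(W)$.

\subsection{The Sphere-Packing Bound}

For real $\kappa > 0$, let $Z_n(\kappa, W) = \sum_I \kappa^{|I|}$, the sum being over all $W$-separated sets $I \subseteq [1,n]$.
Then $Z_n = Z_{n-1} + \kappa Z_{n-W}$, with $Z_n = 1$ for $n \le 0$.
By induction, for $n \ge 0$,
\begin{equation}
\label{eq:Z}
  \lambda^{-n} \le Z_n(\kappa, W) \le \lambda^{-n-W} ,
\end{equation}
where $\lambda = \lambda(\kappa, W)$ is the positive root of $\lambda + \kappa \lambda^W = 1$.
Denote $\sigma(\kappa, W) = -\log \lambda(\kappa, W)$.

\begin{lemma}
\label{lem:sigma}
If $\kappa W \to \infty$ and $\ln(\kappa W) = o(W)$, then
$W \sigma(\kappa, W) = \log \frac{\kappa W}{\ln(\kappa W)} + o(1)$.
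\end{lemma}
\begin{IEEEproof}
With $\lambda = e^{-x/W}$, the defining equation reads $W (1 - e^{-x/W}) e^x = \kappa W$.
Its left-hand side increases with $x$.
At $x = \ln \frac{\kappa W}{\ln(\kappa W)} + t$, for fixed $t$, it is $\sim x e^x \sim e^t \kappa W$.
Hence the root has $t \to 0$.
\end{IEEEproof}
\vspace{2mm}

There are $Z_n(q-1, W)$ noise sequences, so the sphere-packing bound is
\begin{equation}
\label{eq:SP}
  C_q(W) \le \log q - \sigma(q-1, W) .
\end{equation}
The following statement shows that it is tight up to $o(1/W)$.

\begin{theorem}
\label{thm:symbol}
Fix a prime power $q$. As $W \to \infty$,
\begin{equation}
\label{eq:symbol}
  W \big( \log q - C_q(W) \big) = \log \frac{(q-1) W}{\ln W} + o(1) .
\end{equation}
The right-hand side is achieved by linear convolutional codes with one parity check per block.
\end{theorem}

\begin{example}[Wyner--Ash codes]
In the binary code of \cite{wyner+ash}, the $g$'th block of $2^j$ positions has as its parity-check columns the vectors $\bs{u}_g + \bs{p}$, with $\bs{p}$ supported on $(g, g+j]$.
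It works for $W = (j+1) 2^j$ and spends $j + 1 = \log \frac{W}{\ln W} + \log(2 \ln 2) + o(1)$ bits per window, where $\log(2 \ln 2) = 0.471\ldots$

The loss can be explained as follows.
An error is marked by the first nonzero symbol of the syndrome.
The room reserved for all errors after a given position is therefore a subspace, which shrinks in jumps, whereas the number of such error patterns shrinks smoothly.
We shall mark an error by the first \emph{two} nonzero symbols.
The reserved sets will then shrink in small steps.
They will not be subspaces, but their translates will still almost fill the space.
\myqed
\end{example}

\subsection{A Family of Nearly Perfect Packings}

Index the coordinates of $\F_q^{k+1}$ by $-k, \ldots, 0$.
For $1 \le s \le k$, define
\begin{equation}
  B_s = \big\{ a \bs{u}_{-i} : a \in \F_q ,\ 0 \le i \le k \big\} \cup
        \big\{ a \bs{u}_{-i} + a' \bs{u}_0 : a, a' \in \F_q ,\ s \le i \le k \big\} .
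\end{equation}
This set is closed under multiplication by scalars.
Its size is $q + (q-1) w_s$, where
\begin{equation}
  w_s = (s-1) + q (k+1-s) , \qquad 1 \le s \le k+1 .
\end{equation}
The numbers $w_s$ decrease from $w_1 = qk$ to $w_{k+1} = k$ in steps of $q-1$.

We use the theorem of Kabatyanskii and Panchenko \cite{kab+pan}: for every prime power $q$, the largest single-error-correcting code in $\F_q^N$ has size $\sim q^N / ((q-1)N)$ as $N \to \infty$ through all integers.
The next proof combines it with a variant of the Vasil'ev--Sch\"onheim construction \cite{vasilev, schonheim}.

\begin{lemma}
\label{lem:packing}
Fix $q$ and $\eps > 0$.
For all sufficiently large $k$ and every $1 \le s \le k$, there is a set $T_s \subseteq \F_q^{k+1}$ such that the translates $\bs{t} + B_s$, $\bs{t} \in T_s$, are disjoint and
\begin{equation}
\label{eq:T}
  |T_s| \ge (1 - \eps) \frac{q^{k+1}}{(q-1) w_s} .
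\end{equation}
\end{lemma}
\begin{IEEEproof}
Divide $[1, s-1]$ into $\lceil (s-1)/q \rceil$ classes of size at most $q$, and let each $i \in [s,k]$ form a class by itself.
The number $N$ of classes satisfies $w_s \le qN \le w_s + q$.
Choose $\beta_1, \ldots, \beta_k \in \F_q$ distinct within each class.
For $\bs{x} \in \F_q^{k+1}$, let $\pi(\bs{x}) \in \F_q^N$ list the sums of the $x_{-i}$ over the classes, and let $\psi(\bs{x}) = x_0 + \sum_{i=1}^k \beta_i x_{-i}$.
Take a largest single-error-correcting code $K \subseteq \F_q^N$ and put
\begin{equation}
  T_s = \big\{ \bs{x} : \pi(\bs{x}) \in K ,\ \psi(\bs{x}) = 0 \big\} .
\end{equation}
The linear map $(\pi, \psi)$ is onto, so $|T_s| = q^{k-N} |K|$.
Since $N \ge k/q$, the theorem of \cite{kab+pan} gives \eqref{eq:T}, uniformly in $s$.

It remains to recover $\bs{e} \in B_s$ from $\bs{t} + \bs{e}$.
The vector $\pi(\bs{e})$ has weight at most one, so it is determined by $\pi(\bs{t} + \bs{e})$.
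We also know $\psi(\bs{e}) = \psi(\bs{t} + \bs{e})$.
If $\pi(\bs{e}) = \bs{0}$, then $\bs{e} = \psi(\bs{e}) \bs{u}_0$.
Otherwise $\bs{e} = a \bs{u}_{-i} + a' \bs{u}_0$ with $a \ne 0$ and $i \ge 1$, and we know $a$, the class of $i$, and $a' + a \beta_i$.
If the class lies in $[s,k]$, it determines $i$, and then $a'$.
If it lies in $[1,s-1]$, then $a' = 0$, and $\beta_i$ determines $i$.
\end{IEEEproof}

\subsection{Construction of the Codes}
\label{sec:construction}

Fix $\eps \in (0, 1/2)$, an integer $k \ge q/\eps$ for which Lemma~\ref{lem:packing} holds, and a constant $\Lambda \ge 1$.
Note that $w_{s+1} \ge (1-\eps) w_s$.
For large $W$, set
\begin{equation}
  m = \left\lfloor \frac{W \ln q}{\ln(\Lambda W / \ln W)} \right\rfloor , \qquad
  \ell = \left\lfloor \frac{W}{m} \right\rfloor .
\end{equation}
As $W \to \infty$, we have $m \sim W \ln q / \ln W$, $\ell \to \infty$, and
\begin{equation}
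\label{eq:m}
  \frac{W \log q}{m} = \log \frac{\Lambda W}{\ln W} + o(1) , \qquad
  q^{W/m} \sim \frac{\Lambda m}{\ln q} .
\end{equation}
We assume in particular that $\ell > k$.

For $g \in \Z$ and $1 \le s \le k+1$, let
\begin{equation}
  \tau_{g,s} = m \big( g - \log_q (w_s / k) \big) ,
\end{equation}
so that $\tau_{g,1} = m(g-1)$ and $\tau_{g,k+1} = mg$.
A real number $x$ has \emph{phase} $(g,s)$, where $1 \le s \le k$, if $\tau_{g,s} \le x < \tau_{g,s+1}$.
We call $g = \lfloor x/m \rfloor + 1$ its \emph{group}.
Denote by $(g^+, s^+)$ the phase of $\tau_{g,s} + W$.
Then $g^+ - g \ge \ell$, and both $g^+ - g$ and $s^+$ depend only on $s$.

Syndromes will be finitely supported vectors over $\F_q$ with coordinates indexed by $\Z$.
A \emph{signature} of phase $(g,s)$ is a vector
\begin{equation}
\label{eq:signature}
  \bs{\phi} = a \big( \bs{u}_{g-s} + a' \bs{u}_g + \bs{p} + \bs{t} \big) , \qquad a, a' \in \F_q \setminus \{0\} .
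\end{equation}
Here $\bs{p}$ is any vector supported on $(g, g^+ - k)$, and $\bs{t}$ is an element of $T_{s^+}$ placed on $[g^+ - k, g^+]$.
Let $N_s$ be the number of signatures of phase $(g,s)$, and $n_s$ the number of integers of that phase.
Neither depends on $g$.

\begin{lemma}
\label{lem:count}
For all sufficiently large $W$ and all $s$, $N_s \ge (1-\eps)^4 \Lambda n_s$.
\end{lemma}
\begin{IEEEproof}
The inequality $\tau_{g,s} + W < \tau_{g^+, s^+ + 1}$ means that $q^{g^+ - g} > q^{W/m} w_{s^+ + 1} / w_s$.
Together with \eqref{eq:T}, this gives
\begin{equation}
  N_s = (q-1)^2 q^{g^+ - g - k - 1} |T_{s^+}|
      \ge (1-\eps)^2 \frac{(q-1) q^{W/m}}{w_s} .
\end{equation}
On the other hand,
\begin{equation}
  n_s \le 1 + m \log_q \frac{w_s}{w_{s+1}} \le 1 + \frac{(q-1) m}{(1-\eps) w_s \ln q} .
\end{equation}
The claim follows from \eqref{eq:m}, because $m \to \infty$ and $w_s \le qk$.
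\end{IEEEproof}

\begin{lemma}
\label{lem:decode}
\begin{itemize}
\item[\textnormal{(a)}]
Let $j$ have phase $(g,s)$, let $j' \ge j + W$, and let $\bs{\phi}'$ be a signature of the phase of $j'$.
Then $\bs{\phi}'$ vanishes left of $g^+ - k$, and its restriction to $[g^+ - k, g^+]$ lies in $B_{s^+}$.
If $j' \ge j + 2W$, this restriction is zero.
\item[\textnormal{(b)}]
Let $j_1 < \cdots < j_r$ be $W$-separated, and let $\bs{\phi}_i$ be a signature of the phase of $j_i$.
Then the sum $\sum_i \bs{\phi}_i$ determines $r$ and $\bs{\phi}_1, \ldots, \bs{\phi}_r$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $(g', s')$ be the phase of $j'$, so that $\bs{\phi}'$ vanishes left of $g' - k$.
Since $j' \ge \tau_{g,s} + W$, either $g' = g^+$ and $s' \ge s^+$, or $g' > g^+$.
In the first case the restriction is supported on $\{g^+ - s', g^+\}$, and in the second it has weight at most one.
In both cases it lies in $B_{s^+}$.
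If $j' \ge j + 2W$, then $g' \ge g^+ + \ell > g^+ + k$.

(b) Suppose that $r \ge 1$, and write $\bs{\phi}_1$ as in \eqref{eq:signature}.
By (a), the sum agrees with $\bs{\phi}_1$ left of $g^+ - k$, and $g^+ - k > g$.
So the sum is nonzero, and its first two nonzero coordinates reveal $g$, $s$, $a$, and $a'$.
This determines $(g^+, s^+)$, and $\bs{p}$ can be read off.
On $[g^+ - k, g^+]$, the sum divided by $a$ lies in $\bs{t} + B_{s^+}$, which determines $\bs{t}$ by Lemma~\ref{lem:packing}.
Subtract $\bs{\phi}_1$ and repeat.
\end{IEEEproof}
\vspace{2mm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:symbol}]
Take $\Lambda = (q-1)(1-\eps)^{-4}$.
By Lemma~\ref{lem:count}, each phase has at least $n_s$ signatures with $a = 1$.
We can therefore assign distinct signatures $\bs{h}_j$ with $a = 1$ to the integers $j$, each of the phase of $j$, in such a way that $\bs{h}_{j+m}$ is $\bs{h}_j$ shifted by one coordinate.
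These vectors form the parity-check matrix of a convolutional code with one check per $m$ symbols.
By Lemma~\ref{lem:decode}(b), the syndrome $\sum_j e_j \bs{h}_j$ determines every noise sequence $\bs{e}$ with $W$-separated support.

The first $n$ columns occupy $n/m + \myO(1)$ rows as $n \to \infty$, so $\log q - C_q(W) \le (\log q)/m$.
Since $\eps$ is arbitrary, \eqref{eq:m} gives ``$\le$'' in \eqref{eq:symbol}.
The reverse inequality follows from \eqref{eq:SP} and Lemma~\ref{lem:sigma}.
\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:SP} is not exact for every $W$.
Any two words that differ only on two residue classes modulo $W$ can be confused, which gives Gallager's bound $C_2(W) \le 1 - 2/W$ \cite{gallager, forney}.
The repetition code and the shortest Wyner--Ash code meet it, so $C_2(3) = 1/3$ and $C_2(4) = 1/2$, while \eqref{eq:SP} gives about $0.449$ and $0.535$.
Note also that our construction needs $W$ to be exponential in $k$.
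We claim no improvement for guard spaces of practical length.
\myqed
\end{remark}

\section{Bursts and Other Error Events}
\label{sec:events}

Let $\E$ be a set of $\kappa \ge 1$ binary words, each of length at most $b$ and each beginning and ending with a $1$.
An \emph{event} is a word from $\E$ placed at some starting position.
For $W > b$, consider the binary channel that adds to its input any list of events contained in $[1,n]$ whose starting positions are distinct and $W$-separated.
Denote its zero-error capacity by $C_{\E}(W)$.
Different lists give different noise sequences, and there are at least $Z_{n-b}(\kappa, W)$ lists, so
\begin{equation}
\label{eq:SPE}
  C_{\E}(W) \le 1 - \sigma(\kappa, W) .
\end{equation}

\begin{theorem}
\label{thm:events}
Fix $\E$. As $W \to \infty$,
\begin{equation}
\label{eq:events}
  W \big( 1 - C_{\E}(W) \big) = \log \frac{\kappa W}{\ln W} + o(1) .
\end{equation}
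The right-hand side is achieved by linear codes.
\end{theorem}

\begin{example}[Classic bursty channel]
Suppose that the errors are bursts of length at most $b$, separated by at least $d$ correct bits \cite{gallager, forney}.
There are $\kappa = 2^{b-1}$ bursts, and the set of noise sequences lies between those for $W = d + b$ and $W = d + 1$.
For fixed $b$ and $d \to \infty$, the zero-error capacity is therefore
\begin{equation}
  1 - \frac{1}{d} \big( \log d - \log \ln d + b - 1 + o(1) \big) .
\end{equation}
For comparison, the optimum cyclic burst-correcting codes of \cite{amot}, used block by block, spend about $\log d + b - 1$ bits per window.
\myqed
\end{example}

The difficulty is that the syndrome of an event is a sum of several columns, and a sum of signatures is in general not a signature.
We shall make it a signature for most events, and make the remaining events recognizable by a run of zeros.

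\subsection{Division into Cells}

Fix $\eps \in (0,1/2)$, let $q = 2^{2b}$, and choose $k$ as in Section~\ref{sec:construction}.
Let $\alpha_1, \alpha_2, \ldots$ run periodically through a basis of $\F_q$ over $\F_2$.
Put $p = 3 b \kappa$, and choose an integer $c$ so large that $A = 2k + (p+1)c$ satisfies $A q^{-c} \le \eps$.
In particular, $q^c > p$.
Finally, set
\begin{equation}
\label{eq:L}
  L = p^2 (c + k + 2)\, q^{3k + c + A + 3} , \qquad \Lambda = (1-\eps)^{-7} \kappa L .
\end{equation}
None of these constants depends on $W$, which is assumed to be sufficiently large.

Divide the positions $1, 2, \ldots$ into \emph{cells}, each consisting of a \emph{segment} of length $L$ followed by a \emph{joint} of length $2b$.
An event is \emph{inner} if all its ones lie in one segment, and it then belongs to the cell of that segment.
Any other event has ones in exactly one joint and in at most one of the two adjacent segments.
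It is called a \emph{boundary} event, and it belongs to the cell of that joint.
A cell has $r \le \kappa L$ inner events and at most $p$ boundary events.
The cell numbers of two events in a list differ by at least
\begin{equation}
  V = \left\lfloor \frac{W - b}{L + 2b} \right\rfloor .
\end{equation}

We use the definitions of Section~\ref{sec:construction} with cells in place of positions and $V$ in place of $W$.
Every cell, and hence every event, now has a phase and a group.
Each position will receive a column over $\F_q$, and the syndrome of an event is the sum of the columns at its ones.

\subsection{Columns of the Segments}

Call a signature of group $g$ \emph{regular} if it has no $c$ consecutive zeros in $(g, g + A]$.
We need the Frankl--R\"odl--Pippenger theorem in the following form, due to Kahn \cite{kahn}.
For every $r$ and $\eps > 0$ there is a $\delta > 0$ with this property:
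if the edges of an $r$-uniform hypergraph have non-negative weights, such that the edges through any vertex weigh at most $1$ in total and the edges through any two vertices at most $\delta$, then there is a matching of size at least $1 - \eps$ times the total weight.

\begin{lemma}
\label{lem:segments}
The columns of the segments can be chosen so that the syndromes of all inner events are distinct, and each is a regular signature of the phase of its cell.
\end{lemma}
\begin{IEEEproof}
Signatures of different phases are distinct, so we may treat one phase $(g,s)$ at a time.
Let $U$ be the space of vectors supported on $(g + A, g^+ - k)$.
Then $|U| \to \infty$ with $W$.
Every signature is uniquely of the form $a \bs{f} + \bs{v}$, where $a \ne 0$, $\bs{v} \in U$, and $\bs{f}$ is a signature with leading coefficient $1$ that is zero on $(g + A, g^+ - k)$.
There are $N_s / ((q-1)|U|)$ such vectors $\bs{f}$.
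By the union bound, at most a fraction $A q^{-c} \le \eps$ of them are not regular.

Fix a regular $\bs{f}$.
A tuple $(\xi, \bs{v}_1, \ldots, \bs{v}_L) \in (\F_q \setminus \{0\}) \times U^L$ defines a segment with the columns
\begin{equation}
\label{eq:segment}
  \xi \alpha_i \bs{f} + \bs{v}_i , \qquad 1 \le i \le L .
\end{equation}
The inner event with support $S \subseteq [1,L]$ has syndrome $\xi \alpha_S \bs{f} + \bs{v}_S$, where the subscript $S$ denotes summation over $S$.
Since $S$ lies within $b$ consecutive positions, $\alpha_S \ne 0$, and this syndrome is a regular signature.

Form a hypergraph on the $(q-1)|U|$ signatures $a \bs{f} + \bs{v}$.
Each tuple whose $r$ syndromes are distinct adds weight $1/(r |U|^{L-1})$ to the edge that they form.
A given event has a given syndrome for exactly $|U|^{L-1}$ tuples, so the weight at any vertex is at most $1$.
Distinct non-empty sets $S, S'$ have linearly independent indicator vectors over $\F_2$, so $(\bs{v}_S, \bs{v}_{S'})$ is uniform on $U^2$ for a random tuple.
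Consequently, the weight at any two vertices is at most $r/|U|$, and the total weight is at least $(1 - r^2/|U|)(q-1)|U|/r$.
For large $W$, there is thus a matching of at least $(1-\eps)^2 (q-1)|U|/r$ segments.

Summing over the regular $\bs{f}$, we obtain at least $(1-\eps)^3 N_s / (\kappa L)$ segments with all syndromes distinct.
By Lemma~\ref{lem:count} and \eqref{eq:L}, this is at least $n_s$, which is enough for all cells of the phase.
\end{IEEEproof}

\subsection{Columns of the Joints}

Fix the segments constructed above, and let $\Omega_g = (g, g + \ell - 2k)$.

\begin{lemma}
\label{lem:joints}
The columns of the joints can be chosen so that the syndrome of every boundary event of group $g$
\begin{inparaenum}
\item[(i)] vanishes left of $g - k$,
\item[(ii)] is not identically zero on $(g, g + c]$, and
\item[(iii)] differs on $\Omega_g$ from the syndrome of every other event of group at least $g - k$.
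\end{inparaenum}
\end{lemma}
\begin{IEEEproof}
We treat the cells in increasing order.
The joint of a cell of group $g$ receives the columns $\alpha_1 \bs{z}, \ldots, \alpha_{2b} \bs{z}$, for a vector $\bs{z}$ supported on $\Omega_g$.
A boundary event of this cell then has syndrome $\beta \bs{z} + \bs{y}$.
The coefficient $\beta \ne 0$ determines the ones of the event inside the joint.
The vector $\bs{y}$ is a known, possibly empty, sum of columns of one segment of group $g$ or $g+1$.
This proves (i).

We choose $\bs{z}$ separately on three disjoint intervals, and set it to zero elsewhere.
\begin{itemize}
\item
On $J_1 = (g, g+c]$, we require that none of the syndromes $\beta \bs{z} + \bs{y}$ be identically zero.
This excludes at most $p < q^c$ choices, and gives (ii).
\item
We divide $J_2 = (g + c + k, g + A - k]$ into $p$ blocks of length $c$.
On the $i$'th block we put $\bs{z} = -\bs{y}/\beta$ for the $i$'th boundary event of the cell.
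Each of these events then has $c$ consecutive zeros in its syndrome on $J_2$.
\item
On $J_3 = (g + A, g + \ell - 3k - c)$, we require that each syndrome $\beta \bs{z} + \bs{y}$ differ from those of all boundary events in earlier cells of group at least $g - c - k$, and from those of the boundary events in the present cell with a different $\beta$.
Each pair of events excludes one choice, so at most $p^2 (c + k + 1) m$ choices are excluded.
By \eqref{eq:m}, $q^{\ell} \ge q^{V/m - 1} \ge L m / q^2$.
Since $|J_3| = \ell - 3k - c - A - 1$, there are at least $p^2 (c + k + 2) m$ choices by \eqref{eq:L}.
\end{itemize}

To verify (iii), let $\bs{\phi}$ be the syndrome of a boundary event of group $g$, and $\bs{\phi}'$ that of another event of group $g' \ge g - k$.
If $g' > g + c + k$, then $\bs{\phi}'$ is zero on $J_1$ and $\bs{\phi}$ is not.
Suppose therefore that $g - k \le g' \le g + c + k$.

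If the second event is inner, then $J_2 \subseteq (g', g' + A]$.
Since $\bs{\phi}'$ is regular, it differs from $\bs{\phi}$ on $J_2$.

If it is a boundary event of another cell, or of the same cell with a different $\beta$, the syndromes differ on the interval $J_3$ of the later (or common) cell.
That cell has group in $[g, g + c + k]$, so its interval $J_3$ is contained in $\Omega_g$.

In the remaining case, the two events have the same ones in the same joint.
As the joint has length $2b$, they cannot extend into different segments.
So $\bs{\phi} - \bs{\phi}'$ is a non-empty sum of columns \eqref{eq:segment} from at most $b$ consecutive positions.
It is therefore a regular signature of group $g$ or $g+1$, and is not identically zero on $(g, g + A + 1] \subseteq \Omega_g$.
\end{IEEEproof}

\subsection{Unique Decodability}

\begin{IEEEproof}[Proof of Theorem \ref{thm:events}]
We show that different lists of events have different syndromes.
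In a list whose first event has group $g$, all later events have group at least $g + \ell$.
The syndrome of the list therefore agrees with that of its first event left of $g + \ell - k$.
In particular, it is nonzero.
Together with Lemma~\ref{lem:joints}(ii) and (iii), this also gives the following property.
\begin{itemize}
\item[($\ast$)]
Suppose that one list begins with a boundary event of group $g$, that all events of a second list have group at least $g - k$, and that the two syndromes agree on $\Omega_g$.
Then the second list begins with the same event.
\end{itemize}

Assume that two different lists have the same syndrome, and remove their common initial events.
Both lists are still non-empty, and their first events differ.

Suppose that at least one of the first events is a boundary event, and let $g$ be the smallest group of such an event.
By ($\ast$), the other list must begin with an event of group $g' < g - k$, which is then inner.
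Its syndrome is nonzero in coordinate $g'$, where the syndrome of the first list vanishes.
This is a contradiction.

So both first events are inner.
Denote their syndromes by $\bs{\phi}$ and $\bs{\phi}'$.
As in Lemma~\ref{lem:decode}(b), they have the same phase $(g,s)$ and agree left of $g^+ - k$.
Both are zero right of $g^+$.
Hence the two remaining lists, whose events have group at least $g^+$, have syndromes that agree right of $g^+$.
Only the first event of each remaining list can contribute to $[g^+ - k, g^+]$.
There are two cases.
\begin{itemize}
\item
One of the remaining lists begins with a boundary event of group at most $g^+ + k$.
By ($\ast$), the other begins with the same event.
The two contributions to $[g^+ - k, g^+]$ are equal, and so $\bs{\phi} = \bs{\phi}'$.
\item
Otherwise, each contribution is zero or comes from an inner event.
It lies in $B_{s^+}$ by Lemma~\ref{lem:decode}(a), and Lemma~\ref{lem:packing} gives $\bs{\phi} = \bs{\phi}'$.
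\end{itemize}
Both cases contradict Lemma~\ref{lem:segments}.

Writing each element of $\F_q$ as $\log q$ bits, we obtain a binary parity-check matrix with $\log q$ rows per $m (L + 2b)$ columns.
Since $V (L + 2b) = W - \myO(1)$, it follows from \eqref{eq:m} that
\begin{equation}
  W \big( 1 - C_{\E}(W) \big) \le \frac{W \log q}{m (L + 2b)}
  = \log \frac{\Lambda V}{\ln V} + o(1)
  \le \log \frac{\kappa W}{(1-\eps)^7 \ln W} + o(1) .
\end{equation}
Letting $\eps \to 0$, and using \eqref{eq:SPE} and Lemma~\ref{lem:sigma} for the converse, we get \eqref{eq:events}.
\end{IEEEproof}

\section{Correcting a Given Fraction of Errors}
\label{sec:fraction}

We return to bit flips, with $d \ge 1$ and $W = d + 1$.
Let $M_d(n,r)$ be the largest size of a binary code of length $n$ that corrects all $W$-separated patterns of at most $r$ errors.
For $0 \le \rho \le 1/W$, let $R_d(\rho) = \limsup_n \frac{1}{n} \log M_d(n, \lfloor \rho n \rfloor)$.
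It was shown in \cite[Section III-B]{kov+vuk} that the number of such patterns has the exponent
\begin{equation}
\label{eq:v}
  v_d(\rho) = \max_{0 \le \tau \le \rho} \, (1 - d\tau) H\!\left( \frac{\tau}{1 - d\tau} \right) ,
\end{equation}
so that $R_d(\rho) \le 1 - v_d(\rho)$.
The function $v_d$ increases strictly up to the typical error density $\rho^\star = \frac{1 - \lambda}{1 + (1-\lambda) d}$, where $\lambda = \lambda(1,W)$, and is constant afterwards.

\subsection{Lower Bound}

Denote the gap per window by $\Delta_d(\rho) = W \big( 1 - v_d(\rho) - R_d(\rho) \big) \ge 0$.

\begin{theorem}
\label{thm:fraction}
The gap $\Delta_d(\rho)$ is bounded by an absolute constant for all $d \ge 1$ and $0 \le \rho \le \frac{1}{d+1}$.
It tends to zero when $d \to \infty$ and $\rho d \to 1$.
\end{theorem}

The codes first locate the errors roughly and then find their exact positions by erasure decoding, as in the tensor product codes of Wolf \cite{wolf}.
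The rough step uses Theorem~\ref{thm:symbol} at a resolution matched to $\rho$.

\begin{lemma}
\label{lem:twolevel}
Let $s \le W$ be a power of two (possibly $1$), and $V = \lfloor W/s \rfloor$. Then
\begin{equation}
  1 - R_d(\rho) \le \frac{1 - C_2(V)}{s} + \frac{H(\rho s V)}{sV} + \rho \log s .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $n = sVN$ and $r = \lfloor \rho n \rfloor \le N$.
Divide a word into $N$ frames, each consisting of $V$ blocks of length $s$.
A frame contains at most one error, and the erroneous blocks are $V$-separated.
Require the sequence of block parities to lie in an optimal zero-error code of length $VN$ for $V$-separated errors.
The decoder can then find the erroneous blocks.

Label the positions of each block by the elements of $\F_2^{\log s}$.
To each frame attach the sum of the labels of its ones, which gives a word of length $N$ over an alphabet of size $s$.
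A Hamming ball of radius $r$ contains at most $\binom{N}{r} s^r$ such words.
They can thus be colored greedily with that many colors so that distinct words of one color differ in more than $r$ places.
Keep only the codewords of the most frequent color.
The decoder knows the sums of all but at most $r$ identified frames, and the color determines the rest.
The change in the sum of a frame is the label of its error.
Counting the codewords and letting $N \to \infty$ gives the claim.
\end{IEEEproof}
\vspace{2mm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fraction}]
Since $\Delta_d(0) = 0$ and $\Delta_d(\rho) \le W$, we may assume that $\rho > 0$ and $W \ge 3$.
Write $\theta = \rho W$ and $\eta = 1 - \theta$.
If $\eta > 0$, put $x = \eta/\rho \ge \eta W$, so that $1 - d\rho = \rho (x+1)$.
Taking $\tau = \rho$ in \eqref{eq:v}, we get
\begin{equation}
\label{eq:vlower}
  W v_d(\rho) \ge \theta \Big( \log x + (x+1) \log \big( 1 + \tfrac{1}{x} \big) \Big) \ge \theta \log (e \eta W) .
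\end{equation}

Suppose first that $\eta < 1/\ln W$.
As $v_d$ is non-decreasing, \eqref{eq:vlower} applied at $\eta = 1/\ln W$ gives $W v_d(\rho) \ge \log \frac{W}{\ln W} - o(1)$.
Also, $R_d(\rho) \ge C_2(W)$.
By Theorem~\ref{thm:symbol}, $\Delta_d(\rho) \to 0$ as $W \to \infty$, uniformly in this range.

Now let $\eta \ge 1/\ln W$.
Take for $s$ the largest power of two not exceeding $W e^{-1/\eta}$, and let $u = W/s$.
Then $e^{1/\eta} \le u < 2 e^{1/\eta}$ and $V = \lfloor u \rfloor$.
Lemma~\ref{lem:twolevel} and \eqref{eq:vlower} give
\begin{equation}
\label{eq:Delta}
  \Delta_d(\rho) \le \frac{u}{V} \Big( V \big( 1 - C_2(V) \big) + H(\theta V / u) \Big) - \theta \log (e \eta u) .
\end{equation}
The right-hand side depends only on $\eta$ and $u$, and it is bounded when $\eta$ is bounded away from zero.
As $\eta \to 0$, we have $\eta \ln u \to 1$.
By Theorem~\ref{thm:symbol}, the first term is then $\log \frac{u}{\ln u} + o(1) = \log(\eta u) + o(1)$.
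The subtracted term is $\log(e \eta u) - \eta \log u + o(1) = \log(\eta u) + o(1)$.
So the right-hand side of \eqref{eq:Delta} tends to zero with $\eta$, and both claims follow.
\end{IEEEproof}

\begin{remark}
Fix $\theta \in (0,1]$ and let $\rho = \theta/W$.
By Theorem~\ref{thm:fraction}, $1 - R_d(\rho) \sim v_d(\rho) \sim \theta \frac{\log d}{d}$.
The Gilbert--Varshamov bound divides $2^n$ by the number of sums of two admissible patterns.
The exponent of this number is at most $2 v_d(\rho)$.
By placing one pattern on the even and the other on the odd positions, we see that it is at least $v_{W'-1}(\min\{2\rho, 1/W'\})$, where $W' = \lceil W/2 \rceil$.
Both expressions are $\sim 2\theta \frac{\log d}{d}$, so that bound gives twice the optimal redundancy.
\myqed
\end{remark}

\subsection{Upper Bound}

The Elias argument \cite{vanlint} shows that the small gap in Theorem~\ref{thm:fraction} cannot be removed entirely.

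\begin{proposition}
\label{prop:elias}
Let $d \ge 1$ and $\rho, \tau \in [0, 1/W]$.
If $\tau (1 - \tau) < \rho$, then $R_d(\rho) \le 1 - v_d(\tau)$.
In particular, $\Delta_d(\rho) > 0$ for $0 < \rho < \rho^\star$.
\end{proposition}
\begin{IEEEproof}
Let $r = \lfloor \rho n \rfloor$ and take an optimal code.
By averaging, some word differs from at least $M_d(n,r) 2^{n (v_d(\tau) - 1 - o(1))}$ codewords in a $W$-separated pattern of weight at most $\tau n$.
Let two of these codewords differ at the positions $i_1 < \cdots < i_t$.
Among any three of these positions, two come from the same pattern, so $i_{a+2} - i_a \ge W$.
The positions with odd indices thus form a $W$-separated set, and so do those with even indices.
If $t \le 2r$, the two codewords could be confused.
Hence our patterns have pairwise Hamming distance greater than $2r$.

The average distance between $K \ge 2$ words of weight at most $\tau n \le n/2$ is at most $\frac{K}{K-1} \, 2 \tau (1-\tau) n$.
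Since $\tau(1-\tau) < \rho$, the number of our patterns is bounded as $n \to \infty$, which proves the inequality.
For the last claim, take $\tau$ slightly larger than $\rho$.
\end{IEEEproof}

\begin{remark}
For $d = 1$, the same splitting applies to every word of weight at most $2r$.
So $M_1(n,r)$ is the largest size of an ordinary $r$-error-correcting code, and finding $R_d(\rho)$ exactly for all $d$ includes the classical open problem.
We do not know whether $\Delta_d(\theta/W) \to 0$ for fixed $\theta \in (0,1)$.
\myqed
\end{remark}

\section{Sparse Deletions}
\label{sec:deletions}

Consider finally the binary channel that deletes the symbols at any $W$-separated set of positions, and denote its zero-error capacity by $C_{\textnormal{del}}(W)$.
Such patterns were studied by Ganesan \cite{ganesan}.
They are also corrected by codes for the segmented deletion channel \cite{liu+mitz} with segments of length $W$.
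Abroshan, Venkataramanan, and Guill\'en i F\`abregas \cite{abroshan} showed that the optimal redundancy of those codes is $\log W + \myO(1)$ bits per segment.
A guard space allows one to do better.

\begin{theorem}
\label{thm:deletions}
As $W \to \infty$,
\begin{equation}
  W \big( 1 - C_{\textnormal{del}}(W) \big) = \log \frac{W}{\ln W} + o(1) .
\end{equation}
\end{theorem}

The construction follows Levenshtein's analysis of the Varshamov--Tenengolts checksum \cite{levenshtein}, but uses geometric weights (weights of exponential size also appear in \cite{helberg}).
The converse separates typical from atypical codewords, as in \cite{levenshtein, abroshan}.

\begin{IEEEproof}
Fix $\eps \in (0,1/2)$ and let $W$ be large.

\emph{Construction.}
Let $\ell = \lceil 2 \log W \rceil$, $G = W - \ell - 1$, and $\gamma = \lambda(1 + \eps, G)$.
Then $1 - \gamma = (1+\eps) \gamma^G$, and $\gamma^G \to 0$ by Lemma~\ref{lem:sigma}.
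We use only words of length $n$ with no run longer than $\ell$.
Their growth rate is $-\log \mu$, where $\mu + \cdots + \mu^\ell = 1$ (see \cite[Section II-A]{kov+vuk}), and this is $1 - \myO(2^{-\ell}) = 1 - \myO(W^{-2})$.
Append the infinite sequence $0101\cdots$ to all inputs and outputs, and define $F(\bs{x}) = \sum_{i \ge 1} x_i \gamma^{i-1}$.

Suppose that $\bs{x}$ produces $\bs{y}$.
Moving every deletion to the end of its run does not change the output.
It moves each deletion by at most $\ell$ places, to a position at most $n+1$.
Hence $\bs{x}$ is obtained from $\bs{y}$ by inserting $1 - y_j$ in front of $y_j$, for all $j$ in a $G$-separated set $J = \{ j_1 < j_2 < \cdots \}$.
The $a$'th inserted symbol has position $j_a + a - 1 \le n + 1$ in $\bs{x}$.
Put
\begin{equation}
  P_j = (1-\gamma) \sum_{i \ge j} (1 - y_i) \gamma^{i-1} , \qquad
  Q_j = (1-\gamma) \sum_{i \ge j} y_i \gamma^{i-1} .
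\end{equation}
Both sequences are non-negative and non-increasing, and $P_j + Q_j = \gamma^{j-1}$.
Let $f_j = P_j$ if $y_j = 0$, and $f_j = -Q_j$ if $y_j = 1$.
Performing the insertions from left to right, we find that
\begin{equation}
  F(\bs{x}) - F(\bs{y}) = S(J) , \qquad \text{where} \quad S(J) = \sum_{a} \gamma^{a-1} f_{j_a} .
\end{equation}

Suppose that $\bs{x}' \ne \bs{x}$ also produces $\bs{y}$, with the set $J' \ne J$.
Remove the $a_0$ common initial elements from $J$ and $J'$, which divides $S(J) - S(J')$ by $\gamma^{a_0}$.
We may assume that $j = \min J$ is now smaller than every element of $J'$.
We may also assume that $y_j = 0$, the other case being symmetric in $P$ and $Q$.
In each sum, the terms after the second contribute at most $2 \gamma^{j-1+2G}$ in absolute value.
Therefore
\begin{equation}
  S(J) - S(J') \ge (P_j - Q_{j+G}) - (P_{j+1} + P_{j+G}) - 4 \gamma^{j-1+2G}
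  = \gamma^{j-1+G} \big( \eps - 4 \gamma^G \big) .
\end{equation}
Since $j + a_0 \le n+1$, we conclude that $|F(\bs{x}) - F(\bs{x}')| \ge \frac{\eps}{2} \gamma^{n+G}$.

The words whose checksums lie in one half-open interval of this length thus form a zero-error code.
As $0 \le F \le 1/(1-\gamma)$, the pigeon-hole principle gives
\begin{equation}
\label{eq:dellower}
  1 - C_{\textnormal{del}}(W) \le \sigma(1+\eps, G) + \myO(W^{-2}) .
\end{equation}

\emph{Converse.}
Let $s = \lfloor \sqrt{W} \rfloor$, $V = \lceil W/s \rceil + 1$, $\kappa = (1-\eps) s$, and $\eta = W^{-1/4}$.
Take $N = \lfloor (n-1)/s \rfloor$ consecutive blocks of length $s$ in $[1, n-1]$.
Call a block \emph{good} for $\bs{x}$ if it contains at least $\kappa/2$ positions $i$ with $x_i \ne x_{i+1}$.
For a uniformly random word, the blocks fail to be good independently, each with probability at most $e^{-\eps^2 s/2}$ by Hoeffding's inequality.
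Since $s \eta \to \infty$, the number of words with at least $\eta N$ such blocks is at most $2^{n+N} e^{-\eps^2 s \eta N/2} \le 2^{n-N}$.

Let $\bs{x}$ be any other word.
Number its good blocks consecutively and choose a $V$-separated set of them.
In each chosen block, delete one symbol $x_i$ with $x_i \ne x_{i+1}$.
The deleted positions are $W$-separated.
Different choices give different outputs: at the first position $i$ where they differ, one output continues with $x_i$ and the other with $x_{i+1}$.
By \eqref{eq:Z}, the outputs $\bs{y}$ of $\bs{x}$ therefore satisfy
\begin{equation}
  \sum_{\bs{y}} 2^{-|\bs{y}|} \ge 2^{-n} \lambda(\kappa, V)^{-(1-\eta) N} ,
\end{equation}
where $|\bs{y}|$ is the length of $\bs{y}$.
The same sum over all words of length at most $n$ equals $n+1$.
A zero-error code hence has at most $2^{n-N} + (n+1) 2^n \lambda(\kappa, V)^{(1-\eta)N}$ codewords.
Since $\sigma(\kappa, V) < 1$ for large $W$,
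\begin{equation}
\label{eq:delupper}
  1 - C_{\textnormal{del}}(W) \ge \frac{1-\eta}{s} \, \sigma(\kappa, V) .
\end{equation}

Now apply Lemma~\ref{lem:sigma} to \eqref{eq:dellower} and \eqref{eq:delupper}, using $G = W - \myO(\log W)$ and $sV = W + \myO(\sqrt{W})$.
This gives
\begin{equation}
  \log \frac{(1-\eps) W}{\ln W} - o(1) \le W \big( 1 - C_{\textnormal{del}}(W) \big) \le \log \frac{(1+\eps) W}{\ln W} + o(1) ,
\end{equation}
and the theorem follows because $\eps$ is arbitrary.
\end{IEEEproof}

\end{document}
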